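\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{Sharp thresholds for a sparse first principal component with fixed sample size and finitely many noise moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the dimension $d$ grows and the sample size $n\ge3$ stays fixed, the noise-reduction method gives a $\chi^2_{n-1}$ limit for the largest eigenvalue $\lambda_1$, provided that $\lambda_1$ dominates the noise. We determine how far this can be improved. We consider a one-factor model with a normal factor, an arbitrary unknown mean, at most $s$ nonzero loadings, and independent noise variables with bounded $p$-th moments, $p\ge4$. Let $q=(p+1)(n-1)-1$. For $s\le d^{1/2}$, the $\chi^2_{n-1}$ limit can be attained uniformly over the model if and only if the lower bound on $\lambda_1$ is of larger order than
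$d^{2/\{p(n-1)\}}+s\{(d/s^2)\log(ed/s^2)\}^{2/q}$.
For larger $s$ the threshold is $d^{1/2}$, so that the known condition cannot be relaxed. The first PC direction can be estimated consistently in angle exactly above $d^{2/\{p(n-1)\}}+s(d/s)^{2/q}$, and for $s\ge2$ the minimax squared error is then of order $s(d/s)^{2/q}/\lambda_1$. We also treat dependent noise that is only uncorrelated with the factor, has a bounded covariance matrix, and has a squared norm with variance $O(d)$. For $s\ge d^{1/2}$, the minimax rate for the direction keeps its form, with $q$ replaced by $p(n-1)+p/(p+1)$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Many data sets record thousands of variables on a handful of subjects. High-dimension, low-sample-size (HDLSS) theory describes them by letting the dimension $d$ grow with the sample size $n$ fixed; see Hall et al. (2005) and Jung and Marron (2009). Using the noise-reduction (NR) method of Yata and Aoshima (2012), Ishii et al. (2015) showed that three observations suffice for inference on a dominant first principal component (PC), even if the noise has only four moments. They obtained a $\chi^2_{n-1}$ limit for the largest eigenvalue $\lambda_1$, a confidence interval for its contribution ratio, and consistent centered PC scores. For noise variables of unit variance, their condition is $\lambda_1/d^{1/2}\to\infty$. Their direction estimator has inner product with the true direction tending to one, but its angle to that direction need not vanish.

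For Gaussian data, sparsity of the direction is known to remove both limitations. See Johnstone and Lu (2009), Birnbaum et al. (2013) and Cai et al. (2015). With $n$ fixed, $\lambda_1=d^\alpha$ and $d^\beta$ nonzero loadings, Shen et al. (2013) proved consistency of sparse PCA for $\alpha>\beta$. Yata and Aoshima (2025) gave a thresholded NR direction for growing $n$. More recently, Nakayama (2026) studied the NR method for sub-Gaussian data, and Bernstein et al. (2026) and Gurdogan and Shkolnik (2026) studied the error of PC directions in the HDLSS context. For noise with only $p$ moments, the closest work is Comminges et al. (2021). They showed that the minimax squared error for an $s$-sparse vector observed once is of order $s(d/s)^{2/p}$. We are not aware of a sharp result for sparse PCA with fixed $n$ under moment conditions. In that setting, as we show, the sample size enters the exponent of $d$.

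Suppose that we observe
\begin{equation}
x_j=\mu+bz_j+\varepsilon_j\in\mathbb{R}^d,\quad j=1,\dots,n, \label{model}
\end{equation}
where $n\ge3$ is fixed and $\mu,b$ are unknown vectors. The pairs $(z_j,\varepsilon_j)$ are i.i.d., with $z_j\sim N(0,1)$ and $E(\varepsilon_j)=E(z_j\varepsilon_j)=0$. Write $\varepsilon_j=(\varepsilon_{1j},\dots,\varepsilon_{dj})^T$. Fix $p\ge4$ and $M>E|z_1|^p$. For $1\le s\le d$ and $\lambda_0\ge 2M$, both of which may depend on $d$, we use these assumptions:
\begin{description}
\item[(B-i)] $b$ has at most $s$ nonzero entries, and $\|b\|^2\ge\lambda_0$.
\item[(B-ii)] $E|\varepsilon_{ij}|^p\le M$ for all $i$, the eigenvalues of $\Var(\varepsilon_j)$ are at most $M$, and $\Var(\|\varepsilon_j\|^2)\le4Md$.
\item[(B-iii)] $z_j,\varepsilon_{1j},\dots,\varepsilon_{dj}$ are independent.
\end{description}
Let $\cP$ be the class of models satisfying all three, and $\cP_*$ the larger class satisfying (B-i) and (B-ii). In both, $\mu$ is unrestricted and the noise distribution may differ between variables. Under (B-iii), the first condition in (B-ii) implies the other two. A limit holds \emph{uniformly} over a class if it holds along every sequence of models from that class as $d\to\infty$.

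For nonzero vectors, let $\Delta(v,v')$ be the sine of the angle between them. It is a metric on lines. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma=\Var(x_j)$, let $h_1$ be its first unit eigenvector, and let $\kappa=\tr(\Sigma)-\lambda_1$. From $\lambda_1h_1=(b^Th_1)b+\Var(\varepsilon_j)h_1$ we get
\begin{equation}
0\le\lambda_1-\|b\|^2\le M\quad\mbox{and}\quad\Delta(h_1,b)\le M/\|b\|^2. \label{close}
\end{equation}
Thus the normalized first PC score is $\pm z_j+o_p(1)$ when $\lambda_0\to\infty$. Assumption (A-i) of Ishii et al. (2015) is normality of that score. It holds exactly in all models used for our lower bounds. Their assumption (A-ii), $\sum_{i\ge2}\lambda_i^2=o(\lambda_1^2)$, holds uniformly over $\cP$ if and only if $\lambda_0/d^{1/2}\to\infty$.

Put $\nu=n-1$, $\bar s=\min(s,\lfloor d^{1/2}\rfloor)$ and $D=d/\bar s^2$. Our results are stated in terms of
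\begin{gather*}
q=p\nu+\nu-1,\qquad q_*=p\nu+\frac{p}{p+1},\qquad r_0=d^{2/(p\nu)},\\
r_1=\bar s\{D\log(eD)\}^{2/q},\qquad r_2=s(d/s)^{2/q},\qquad r_*=s(d/s)^{2/q_*}.
\end{gather*}
In Section 2, we show that $r_0+r_1$ is the exact threshold in $\cP$ for inference on the largest eigenvalue and the PC scores. In Section 3, we show that $r_0+r_2$ is the threshold for the PC direction, and we give minimax rates in $\cP$ and, for $s\ge d^{1/2}$, in $\cP_*$. Section 4 compares the exponents. All proofs are in the Appendix.

\section{Largest eigenvalue, PC score and contribution ratio}
In this section, we construct an estimator that does not need (A-ii), and we show that no estimator works under a weaker condition on $\lambda_0$.

\subsection{Noise reduction with cones}
Let $V\subset\mathbb{R}^n$ be the $\nu$-dimensional space of vectors whose entries sum to zero, and let $P_n$ be the projection onto $V$. Put $z_o=P_n(z_1,\dots,z_n)^T$, $u=z_o/\|z_o\|$ and $\theta=\|z_o\|b$. The $i$-th centered row of the data matrix is
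\[
y_i=\theta_iu+e_i,\qquad e_i=P_n(\varepsilon_{i1},\dots,\varepsilon_{in})^T.
\]
The dual sample covariance matrix is $S_D=\nu^{-1}\sum_{i=1}^dy_iy_i^T$. Denote its largest eigenvalue by $\hat\lambda_1$ and the corresponding unit eigenvector by $\hat u_1$. The NR estimators of $\lambda_1$ and $\kappa$ are
\[
\tilde\lambda_1=\hat\lambda_1-\frac{\tr(S_D)-\hat\lambda_1}{n-2}\quad\mbox{and}\quad\tilde\kappa=\tr(S_D)-\tilde\lambda_1.
\]

One large noise entry makes a row long. However, a long noise row can point along $u$, whose entries are distinct, only if it has $n-1$ large entries in the right proportions. We therefore keep only the long rows in a narrow cone. For $\eta\in(0,1)$ and $a\ge30/\eta$, define
\begin{align*}
U_\eta&=\{v\in V:\ \|v\|=1,\ |v_j-v_l|\ge\eta\mbox{ for all }j\ne l\},\\
K_t(v)&=\{y\in V:\ \|y\|\ge a,\ \Delta(y,v)\le t/a\}.
\end{align*}
Let $\cN$ be a maximal subset of $U_\eta$ whose points are at Euclidean distance at least $1/(2a)$ from each other. Let $\Pi$ permute the first three entries cyclically. A noise row is as likely to fall in $K_1(\Pi v)$ as in $K_1(v)$, so the former cone serves as a control. Put $W_i=\|y_i\|^2$, $T=(sa^2+r_0)/\log a$ and
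\[
\Phi(v)=\sum_{i:\,y_i\in K_1(v)}W_i-\sum_{i:\,y_i\in K_1(\Pi v)}G(W_i),\qquad
G(w)=\begin{cases}w+w^2/T&(w\le T),\\ \infty&(w>T).\end{cases}
\]
The excess of $G(w)$ over $w$ penalizes directions along which the noise distribution is concentrated. Let $\check u$ maximize $\Phi$ over $\cN$, and put $\check\lambda_1=\max\{\Phi(\check u),0\}/\nu$.

\begin{proposition}
For every $\delta\in(0,1)$ there are constants $\eta$, $A\ge1/\delta$ and $C$, depending only on $(n,p,M,\delta)$, with the following property. Let
\begin{equation}
a=A\{D\log(eD)\}^{1/q}\ \mbox{ with } s\le d^{1/2},\qquad\mbox{or}\qquad a=A(d/s)^{1/q}. \label{tune}
\end{equation}
If $\lambda_0\ge C(sa^2+r_0)$, then for every model in $\cP$, with probability at least $1-\delta$,
\[
\Delta(\check u,u)\le\frac2a\quad\mbox{and}\quad
\Big|\frac{\nu\check\lambda_1}{\lambda_1}-\|z_o\|^2\Big|\le C\Big(\frac{sa^2+r_0}{\lambda_0}\Big)^{1/2}.
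\]
\end{proposition}

\begin{remark}
A row lies in $K_1(v)$ when it is long and its $t$-statistic for regression on $v$ is large. Screening of this kind, calibrated by permutations, is familiar from Tusher et al. (2001), where $v$ is known. The control cone is also close in spirit to the knockoffs of Barber and Cand\`es (2015).
\end{remark}

\subsection{The exact threshold}
The next theorem gives the condition that replaces (A-ii) in the fixed-$n$ limits of Theorem 2.1 and Lemma 3.2 of Ishii et al. (2015). We write $\Rightarrow$ for convergence in distribution.

\begin{theorem}
The following are equivalent as $d\to\infty$.
\begin{enumerate}
\item[(a)] $\lambda_0/(r_0+r_1)\to\infty$.
\item[(b)] Some estimator $\hat\lambda$ satisfies $\nu\hat\lambda/\lambda_1\Rightarrow\chi^2_\nu$ uniformly over $\cP$.
\item[(c)] Some estimator $\hat u$ satisfies $\Delta(\hat u,u)=o_p(1)$ uniformly over $\cP$.
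\end{enumerate}
Under (a), one may use $(\tilde\lambda_1,\hat u_1)$ if $s>d^{1/2}$. If $s\le d^{1/2}$, one may use $(\check\lambda_1,\check u)$ with the first choice in (\ref{tune}) and $\delta\to0$ sufficiently slowly.
\end{theorem}

\begin{remark}
For $s\ge d^{1/2}$ we have $r_0+r_1\asymp d^{1/2}$, so (A-ii) is necessary. This case agrees with the Gaussian theory of sparse detection; see Collier et al. (2017). For $s=o(d^{1/2})$ the threshold is $o(d^{1/2})$. The term $r_0$ is the largest order of squared length at which a single noise row can imitate a component with one nonzero loading. The logarithm in $r_1$ comes from searching for $u$, and the theorem shows that it cannot be removed.
\end{remark}

\subsection{Confidence interval for the contribution ratio}
For constants $0<c_1<c_2$, consider the interval of Ishii et al. (2015) with $\tilde\lambda_1$ replaced by the estimator $\hat\lambda$ of Theorem 2.1:
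\begin{equation}
\Big[\frac{\nu\hat\lambda}{c_2\tilde\kappa+\nu\hat\lambda},\ \frac{\nu\hat\lambda}{c_1\tilde\kappa+\nu\hat\lambda}\Big]. \label{ci}
\end{equation}
Its upper endpoint is at most $c_2/c_1$ times its lower endpoint.

\begin{corollary}
(i) If $\lambda_0/(r_0+r_1)\to\infty$, then along every sequence in $\cP$ with $\kappa/d^{1/2}\to\infty$, the interval (\ref{ci}) covers $\lambda_1/\tr(\Sigma)$ with probability tending to $P(c_1\le\chi^2_\nu\le c_2)$.

(ii) Let $\lambda_0/(r_0+r_1)\to0$ and fix $B\ge1$. For any confidence interval for $\lambda_1/\tr(\Sigma)$ whose upper endpoint is at most $B$ times its lower endpoint, the infimum over $\cP$ of the coverage probability tends to zero. This remains true when $\Var(\varepsilon_j)=I_d$ is known.
\end{corollary}

\section{First PC direction}
In this section, we study consistency in angle and the optimal rate of convergence. For a unit vector $v\in V$, let $\check h(v)$ be the unit vector proportional to
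\[
\check\theta(v)=\big(v^Ty_i\,1\{y_i\in K_3(v)\}\big)_{i=1,\dots,d},
\]
and define it arbitrarily if $\check\theta(v)=0$. All constants below may depend on $(n,p,M)$. Infima are over all estimators.

\subsection{Independent noise}
\begin{theorem}
(i) For every $\delta\in(0,1)$ there are constants $\eta,A,C$ such that, with $a=A(d/s)^{1/q}$ and $\lambda_0\ge Cr_0$,
\[
\sup_{\cP}P\{\Delta^2(\check h(\check u),h_1)>Cr_2/\lambda_0\}\le\delta.
\]
(ii) There is $c>0$ such that, for all large $d$, all $2\le s\le d$ and all $\lambda_0$,
\[
\inf_{\hat h}\sup_{\cP}P\{\Delta^2(\hat h,h_1)\ge c\min(1,r_2/\lambda_0)\}\ge c.
\]
(iii) For every $C_0>0$ there is $c>0$ such that, for all large $d$, all $s\ge1$ and $\lambda_0\le C_0r_0$,
\[
\inf_{\hat h}\sup_{\cP}P\{\Delta^2(\hat h,h_1)\ge1/2\}\ge c.
\]
Consequently, some estimator has $\Delta(\hat h,h_1)=o_p(1)$ uniformly over $\cP$ if and only if $\lambda_0/(r_0+r_2)\to\infty$.
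\end{theorem}

\begin{remark}
Compared with the rate $s(d/s)^{2/p}$ of Comminges et al. (2021), the noise acts as if it had $q$ moments. The case $p=4$ gives $q=5n-6$. When $r_2=o(r_0)$ the transition at $r_0$ is abrupt: the minimax squared error drops from order one to at most order $r_2/r_0$.
\end{remark}

\subsection{Noise that is only uncorrelated with the factor}
Ishii et al. (2015) do not assume that the noise is independent of the first PC score. Without independence, a noise variable can occasionally follow the factor, and so it enters the cone around $u$ more often. The cost is exactly the change from $q$ to the smaller exponent $q_*$.

\begin{theorem}
(i) For every $\delta\in(0,1)$ there are constants $A,C$ such that, with $a=A(d/s)^{1/q_*}$,
\[
\sup_{\cP_*}P\{\Delta^2(\check h(\hat u_1),h_1)>Cr_*/\lambda_0\}\le\delta,
\]
provided that $s\ge d^{1/2}$ or $\lambda_0\ge Cd^{1/2}(d/s)^{1/q_*}$.

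(ii) There is $c>0$ such that, for all large $d$, all $2\le s\le d$ and all $\lambda_0$,
\[
\inf_{\hat h}\sup_{\cP_*}P\{\Delta^2(\hat h,h_1)\ge c\min(1,r_*/\lambda_0)\}\ge c.
\]
\end{theorem}

Up to scale, $\check h(\hat u_1)$ is the NR direction with some entries set to zero. The entries are selected by the shape of the whole row. In the common case $\lambda_0\asymp d$, the proviso in (i) holds for every $s$ once $d$ is large, and for $s\ge2$ the minimax squared error is of order $(s/d)^{1-2/q_*}$.

\section{Numerical values and discussions}
Let $\lambda_0\asymp d^\alpha$ and $s\asymp d^\beta$ with $\beta\le1/2$. In $\cP$, the critical values of $\alpha$ for the eigenvalue and for the direction are, respectively,
\[
\max\Big\{\frac{2}{p\nu},\ \beta+\frac{2(1-2\beta)}{q}\Big\}\quad\mbox{and}\quad
\max\Big\{\frac{2}{p\nu},\ \beta+\frac{2(1-\beta)}{q}\Big\}.
\]
Table 1 evaluates these formulas. The Gaussian boundary $\alpha=\beta$ of Shen et al. (2013) for the direction is not attainable for any finite $p$ and $n$, but it is approached as either one increases.

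\begin{table}[htb]
{\bf Table 1.} \ Critical values of $\alpha$ for $p=4$ and $\beta=0.1$.
\begin{center}
\begin{tabular}{l|ccc}
\hline
&$n=3$&$n=5$&$n=10$\\
\hline
Assumption (A-ii)&0.500&0.500&0.500\\
Eigenvalue and PC score (Theorem 2.1)&0.278&0.184&0.136\\
PC direction (Theorem 3.1)&0.300&0.195&0.141\\
\hline
\end{tabular}
\end{center}
\end{table}

Our estimators are tuned with the parameters of the class, and we have not studied adaptation to them. The lower bounds use the fact that $\mu$ is unrestricted. For $\cP_*$ with $s<d^{1/2}$, we have not determined the threshold for consistency.

\appendix
\section{}
\renewcommand{\theequation}{A.\arabic{equation}}
Let $S$ be the support of $b$, let $z=(z_1,\dots,z_n)^T$, and let
\[
\cZ=\{u\in U_\eta,\ \eta\le\|z_o\|\le1/\eta\}.
\]
Then $P(\cZ)\to1$ as $\eta\to0$. The vector $u$ is uniform on the unit sphere of $V$ and independent of $\|z_o\|$. In particular, $P\{\Delta(u,v)\le t\}\le Ct^{\nu-1}$ for each $v$. The constants $C,c>0$ may change from line to line, and they never depend on $d$, $s$ or $\lambda_0$.

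\begin{lemma}
Let $a\ge30/\eta$ and $t>0$. With $C=C(n,p,M,\eta)$, every model in $\cP$ satisfies
\begin{align}
P\{e_i\in\textstyle\bigcup_{v\in U_\eta}K_5(v),\ \|e_i\|\ge t\}&\le Ct^{-p\nu},\label{a1}\\
P\{\cZ,\ e_i\in K_5(u),\ \|e_i\|\ge t\}&\le Ct^{-p\nu}a^{p\nu-q},\label{a2}\\
E[\|e_i\|^k1\{\cZ,\ e_i\in K_5(u)\}]&\le Ca^{k-q}\quad(k=2,4).\label{a3}
\end{align}
The same bounds hold in $\cP_*$ with $q_*$ in place of $q$.
\end{lemma}

\begin{proof}
If $e_i\in K_5(v)$ with $v\in U_\eta$, then $e_i=(v^Te_i)v+w$ with $\|w\|\le5\|e_i\|/a$. Hence, for $j\ne l$,
\begin{equation}
|\varepsilon_{ij}-\varepsilon_{il}|\ge\{\eta(1-5/a)-5\sqrt2/a\}\|e_i\|\ge\eta\|e_i\|/2. \label{gap}
\end{equation}
So at least $\nu$ of the $n$ independent variables $|\varepsilon_{ij}|$ are at least $\eta\|e_i\|/4$. Markov's inequality gives (\ref{a1}). In $\cP$, $u$ is independent of $e_i$, and conditioning on $e_i$ gives the further factor $Ca^{-(\nu-1)}$ in (\ref{a2}).

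Now consider $\cP_*$. By symmetry, at the cost of a factor $n$, we may add to the event in (\ref{a2}) the condition $|\varepsilon_{ij}|\ge\eta t/4$ for $j\le\nu$. On this event, $\eta^2\le|z_j-z_l|\le2/\eta$ and
\[
\Big|\varepsilon_{ij}-\varepsilon_{il}-\frac{u^Te_i}{\|z_o\|}(z_j-z_l)\Big|\le C\|e_i\|/a\quad(j\ne l).
\]
Let $\rho=(\varepsilon_{i1}-\varepsilon_{i2})/(z_1-z_2)$. It follows that $|\varepsilon_{in}-\varepsilon_{i1}-\rho(z_n-z_1)|\le C\|e_i\|/a$, and (\ref{gap}) gives $|\rho|\ge c\|e_i\|\ge ca$. Therefore
\[
|z_n-z_1+\varepsilon_{i1}/\rho|\le C(1+|\varepsilon_{in}|)/a.
\]
Thus either $|\varepsilon_{in}|>a^{1/(p+1)}$, or $z_n$ lies in an interval of length $Ca^{-p/(p+1)}$ determined by the first two observations. Given the first $\nu$ pairs $(z_j,\varepsilon_j)$, each case has probability at most $Ca^{-p/(p+1)}$. This proves (\ref{a2}) with $q_*$.

Finally, integrate (\ref{a2}), using $\|e_i\|\ge a$ on the cone and $p\nu>4$, to get (\ref{a3}).
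\end{proof}

We need two more bounds, valid in $\cP_*$. Since $\|y_i\|\Delta(y_i,u)\le\|e_i\|$, a row outside $K_{1/2}(u)$ has $\|y_i\|\le a(1+2\|e_i\|)$. Hence
\begin{equation}
Y_0:=\sum_{i\in S}W_i1\{y_i\notin K_{1/2}(u)\}\ \mbox{ has }\ E(Y_0)\le Csa^2,\qquad E\sum_{i\in S}\|e_i\|^2\le Cs. \label{miss}
\end{equation}

\begin{proof}[Proof of Proposition 2.1]
Choose $\eta$ with $P(\cZ)\ge1-\delta/2$. We use a fixed number of further events, each with failure probability at most a small multiple of $\delta$; the constants are chosen in the order $\eta,A,C$. Put $\Lambda=sa^2+r_0=T\log a$. Both choices in (\ref{tune}) give
\begin{equation}
da^{4-q}/T\le C\Lambda. \label{bal}
\end{equation}
Indeed, the left side is at most $da^{2-q}(\log a)/s$. For the first choice, this equals $sa^2D(\log a)/a^q\le Csa^2$. For the second, it is at most $a^2\log a\le Cr_0$, because $q>p\nu$. Write $Y=\sum_{i\in S}W_i$ and $Y(v)=\sum_{i\in S}W_i1\{y_i\in K_1(v)\}$.

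For $v\in U_\eta$ we have $\|v-\Pi v\|\ge\eta$. Also $\|v+\Pi v\|\ge1$, because $\Pi$ is orthogonal and its eigenvalues are cube roots of unity. So
\begin{equation}
\Delta(v,\Pi v)=\|v-\Pi v\|\,\|v+\Pi v\|/2\ge\eta/2, \label{sep}
\end{equation}
and the cones $K_1(v)$ and $K_1(\Pi v)$ are disjoint. Moreover, $e_i$ and $\Pi e_i$ have the same distribution.

We first bound $\Phi$ from above. Let $\Phi_0(v)$ be the contribution to $\Phi(v)$ of the rows $i\notin S$ with $W_i\le T$. For $0\le x\le1/4$,
\[
e^x+e^{-x-4x^2}\le(1+x+x^2)+(1-x-4x^2+2x^2)\le2.
\]
Apply this with $x=W_i/(4T)$. The symmetry between the two cones and the independence of the rows give $E\exp\{\Phi_0(v)/(4T)\}\le1$. Since $|\cN|\le Ca^{\nu-1}$, a union bound yields $\max_{\cN}\Phi_0(v)\le CT\log a=C\Lambda$ with the required probability.

For the longer rows, let $N_v(t)$ and $N_v'(t)$ count the indices $i\notin S$ with $W_i>t$ and $y_i$ in $K_1(v)$ and in $K_1(\Pi v)$, respectively. Put $Z_v(t)=N_v(t)1\{N_v'(t)=0\}$ and $p_{iv}=P\{W_i>t,\ y_i\in K_1(v)\}$. Symmetry and independence give
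\[
E(2^{Z_v(t)}-1)=\prod_{i\notin S}(1-2p_{iv}+2p_{iv})-\prod_{i\notin S}(1-p_{iv})\le\sum_{i\notin S}p_{iv}.
\]
A vector belongs to at most $C$ of the cones $K_1(v)$, $v\in\cN$. By (\ref{a1}), $\sum_v\sum_ip_{iv}\le C(r_0/t)^{p\nu/2}$. Jensen's inequality then shows that
\[
E\max_{\cN}Z_v(t)\le\log_2\{1+C(r_0/t)^{p\nu/2}\}.
\]
If $\Phi(v)>-\infty$, then $N_v'(T)=0$, and the rows $i\notin S$ with $W_i>T$ contribute $\int_0^\infty Z_v(\max(t,T))\,dt$ to $\Phi(v)$. The maximum of this integral over $\cN$ has expectation at most
\[
\int_0^\infty\log_2\{1+C(r_0/t)^{p\nu/2}\}\,dt\le Cr_0.
\]
Thus, with the required probability,
\begin{equation}
\Phi(v)\le Y(v)+C\Lambda\quad\mbox{for all }v\in\cN. \label{up}
\end{equation}

Next, we bound $\max\Phi$ from below. On $\cZ$, choose $v_0\in\cN$, as a function of $z$, with $\|v_0-u\|\le1/(2a)$. Then $K_{1/2}(u)\subset K_1(v_0)\subset K_5(u)$, so $Y(v_0)\ge Y-Y_0$. By (\ref{sep}), a row in $K_1(\Pi v_0)$ has $\Delta(y_i,u)\ge\eta/4$, so that $W_i\le16\|e_i\|^2/\eta^2$. By (\ref{miss}), the sum of such $W_i$ over $i\in S$ is at most $Cs$ with the required probability, where $C$ does not depend on $A$. For large $A$ we have $Cs\le T$, and these rows lower $\Phi(v_0)$ by at most $2T$.

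Given $z$, the rows $i\notin S$ are independent and symmetric between the two cones. By (\ref{a2}), the probability that $\cZ$ holds and one of them lies in $K_1(\Pi v_0)$ with $W_i>T$ is at most
\[
CdT^{-p\nu/2}a^{-(\nu-1)}\le C(\log a)^{p\nu/2}a^{-(\nu-1)},
\]
which is small for large $A$. Otherwise they contribute
\[
\sum_{i\notin S}W_i\big[1\{y_i\in K_1(v_0)\}-1\{y_i\in K_1(\Pi v_0)\}\big]-\frac1T\sum_{i\notin S}W_i^21\{y_i\in K_1(\Pi v_0)\}.
\]
The terms of the first sum have conditional mean zero. By (\ref{a3}) and (\ref{bal}), after multiplication by $1\{\cZ\}$, that sum has second moment at most $Cda^{4-q}\le C\Lambda^2$, and the subtracted term has mean at most $C\Lambda$. Hence $\Phi(v_0)\ge Y-C\Lambda$ with the required probability.

Together with (\ref{up}), this gives $|\Phi(\check u)-Y|\le C\Lambda$ and $Y-Y(\check u)\le C\Lambda$. By (\ref{miss}), we may also assume $Y_0\le C\Lambda$ and $|Y^{1/2}-\|\theta\||\le Cs^{1/2}$. On $\cZ$, $\|\theta\|$ is of order $\|b\|$, so (\ref{close}) gives the bound on $\check\lambda_1$. If $\lambda_0/\Lambda$ is large enough, then $Y(\check u)>Y_0$. Some row therefore lies in both $K_1(\check u)$ and $K_{1/2}(u)$, and $\Delta(\check u,u)\le2/a$.
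\end{proof}

We now prepare the lower bounds. They use the second-moment method with random supports; see Ingster and Suslina (2003).

It suffices to consider randomized procedures based on the centered rows. To see this, note that $\|b\|$ is bounded for each $d$ in all models below. If $\mu\sim N(0,\varsigma^2I_d)$, then given all the $(z_j,\varepsilon_j)$, the sample mean is distributed as $N(b\bar z+\bar\varepsilon,\varsigma^2I_d)$. Its total variation distance from $N(0,\varsigma^2I_d)$ is at most $\|b\bar z+\bar\varepsilon\|/\varsigma$. So we may replace the sample mean by an independent $N(0,\varsigma^2I_d)$ vector. For large $\varsigma$, any probability guarantee that is uniform in $\mu$ is kept up to an arbitrarily small error.

For $a\ge1$, define the contaminated normal distribution
\[
F_a=(1-\gamma a^{-p})N(0,\sigma^2)+\gamma a^{-p}N(0,\sigma^2+a^2),\qquad\sigma^2=1-\gamma a^{2-p}.
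\]
It has variance one. Its $p$-th absolute moment is at most $(1+2^{p/2}\gamma)E|z_1|^p$, which is at most $M$ for a small fixed $\gamma\in(0,1/2]$.

The \emph{block prior with amplitude $t$} uses $k$ disjoint blocks of $N$ variables. Independently in each block, one variable is selected uniformly. It receives $N(0,1)$ noise and the loading $t\omega$, where $\omega$ is uniform on $[1,2]$. All other variables have loading zero and noise distribution $F_a$. All noise is independent, so $\Sigma=I_d+bb^T$ and $h_1=b/\|b\|$. Let $\varphi$ be the standard normal density on $V$, and $f$ the density of an unselected centered row. Given $z$, a selected row has density
\[
g_u(y)=E_\omega\varphi(y-\tau\omega u),\qquad\tau=t\|z_o\|.
\]

\begin{lemma}
If $a^2\ge2n$ and $a/L\le\tau\le a$, then for unit vectors $u,u'\in V$,
\[
H(u,u'):=\int_V\frac{g_ug_{u'}}{f}\le CLa^q\exp\{-\tau^2\Delta^2(u,u')/4\},\qquad C=C(n,p,M).
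\]
\end{lemma}

\begin{proof}
With probability at least $(\gamma a^{-p})^\nu/2$, exactly the first $\nu$ entries of a noise row come from the second component of $F_a$. The centered row is then normal on $V$, with covariance eigenvalues in $[a^2/n,2a^2]$. Hence
\[
f(y)\ge ca^{-(p+1)\nu}\exp\{-n\|y\|^2/(2a^2)\}.
\]
Let $\|x\|,\|x'\|\le2a$ and $x''=(x+x')/2$. Then
\[
\varphi(y-x)\varphi(y-x')=(2\pi)^{-\nu}\exp(-\|x-x'\|^2/4-\|y-x''\|^2),
\]
and $n\|y\|^2/(2a^2)\le\|y-x''\|^2/2+4n$. Integrating over $y$, we get
\[
H(u,u')\le Ca^{(p+1)\nu}E\exp(-\tau^2\|\omega u-\omega'u'\|^2/4),
\]
where $\omega'$ is an independent copy of $\omega$. Now $\|\omega u-\omega'u'\|^2\ge(\omega-\omega'u^Tu')^2+\Delta^2(u,u')$. Integration over $\omega$ gives a factor $C/\tau\le CL/a$, and $q=(p+1)\nu-1$.
\end{proof}

Every subsequence of dimensions has a further subsequence on which one of the following cases holds. In each case we define $k$ and $a_0$:
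\begin{description}
\item[(I)] $r_0\ge r_1$; put $k=1$ and $a_0=d^{1/(p\nu)}$.
\item[(II)] $r_0<r_1$ and $D\to\infty$; put $k=\bar s$ and $a_0=\{D\log(eD)\}^{1/q}$.
\item[(III)] $r_0<r_1$ and $D$ is bounded; put $k=\bar s$ and $a_0=1$, and replace $F_a$ by $N(0,1)$ in the block prior.
\end{description}
In all cases $ka_0^2\asymp r_0+r_1$. Take $N=\lfloor d/k\rfloor$. Let $Q_0$ be the law of $d$ independent rows with density $f$. For a subset $\cA$ of the unit sphere of $V$ with positive measure, let $Q_{\tau,\cA}$ be the law of the centered rows under the block prior, given $\tau$ and $u\in\cA$.

\begin{lemma}
Fix $L\ge1$, $\delta>0$ and $\cA$. In each of the three cases, let $a=c_0a_0$ with a sufficiently small constant $c_0>0$. Then, for all large $d$ and all $\tau\in[a/L,a]$, the total variation distance between $Q_{\tau,\cA}$ and $Q_0$ is at most $\delta$.
\end{lemma}

\begin{proof}
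The likelihood ratio is the average over $u\in\cA$ of the product over blocks of $N^{-1}\sum_i g_u(y_i)/f(y_i)$. Its second moment under $Q_0$ is
\[
I=E[1+\{H(u,u')-1\}/N]^k,
\]
where $u,u'$ are independent and uniform on $\cA$. The distance is at most $(I-1)^{1/2}$. Note that $k/N\le2k^2/d$. Put $R=\exp\{-\tau^2\Delta^2(u,u')/4\}\in[0,1]$. Then $E(R)\le Ca^{-(\nu-1)}$. Here and below, $C$ does not depend on $c_0$. In cases (I) and (II), $a\to\infty$ and Lemma A.2 applies.

In case (I), $I-1\le E(H)/d\le Ca^{p\nu}/d=Cc_0^{p\nu}$.

In case (II), use $e^{xR}\le1+Re^x$ for $x\ge0$ to get
\[
I-1\le E\exp(Ca^qR/D)-1\le Ca^{-(\nu-1)}(eD)^{Cc_0^q}.
\]
Since $a\ge c_0D^{1/q}$, this tends to zero when $Cc_0^q<1/q$.

In case (III), $f=\varphi$ and $H(u,u')=E\exp(\tau^2\omega\omega'u^Tu')\le\exp(4c_0^2)$. So $I\le\exp[2\{\exp(4c_0^2)-1\}]$, which is close to one for small $c_0$.
\end{proof}

\begin{proof}[Proof of Theorem 2.1]
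Assume (a). If $s\le d^{1/2}$, the first choice in (\ref{tune}) has $sa^2=A^2r_1$. Let $\delta\to0$ so slowly that $C^2A^2(r_0+r_1)/\lambda_0\to0$. Then Proposition 2.1 gives (b) and (c), because $\|z_o\|^2\sim\chi^2_\nu$ and $a\ge1/\delta$.

For $s>d^{1/2}$, we use the argument of Ishii et al. (2015). Under (B-ii), every $\varepsilon_j^T\varepsilon_l$ has variance $O(d)$, and $b^T\varepsilon_j$ has variance at most $M\|b\|^2$. Thus, uniformly over $\cP_*$,
\[
\nu S_D=\|\theta\|^2uu^T+\tr\{\Var(\varepsilon_1)\}P_n+O_p(d^{1/2}+\|b\|).
\]
The Weyl and Davis--Kahan inequalities give
\begin{equation}
\nu\tilde\lambda_1=\|\theta\|^2+O_p(d^{1/2}+\|b\|),\qquad\Delta(\hat u_1,u)=O_p(d^{1/2}/\lambda_0+\lambda_0^{-1/2}). \label{dense}
\end{equation}
Since $r_1\asymp d^{1/2}$ in this case, (b) and (c) follow.

Suppose now that (a) fails. Pass to a subsequence on which $\lambda_0=O(r_0+r_1)$ and one of (I)--(III) holds. Fix spherical caps $\cA_1,\cA_2$ at positive $\Delta$-distance. Apply Lemma A.3 to both, with $L=8$ and $\delta=1/4$. Choose a constant $B$ with $B^2ka^2\ge\lambda_0$. The block prior with amplitude $Ba$ is then supported on $\cP$. The events
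\[
E_1=\{u\in\cA_1,\ \tfrac18\le B\|z_o\|\le\tfrac17\},\qquad E_2=\{u\in\cA_2,\ \tfrac12\le B\|z_o\|\le1\}
\]
have fixed positive probabilities. The laws of the centered rows given $E_1$ and given $E_2$ are within total variation distance $1/2$. An estimator as in (c) would separate these laws with error tending to zero, so (c) fails. Moreover, $\|\theta\|^2\le4ka^2/49$ on $E_1$ and $\|\theta\|^2\ge ka^2/4$ on $E_2$. So no estimator satisfies $\nu\hat\lambda/\|\theta\|^2=1+o_p(1)$ uniformly over the support of the prior.

It remains to show that (b) implies this last property. Take any sequence of models in the support, and put $X=\|z_o\|^2$ and $\hat X=\nu\hat\lambda/\|b\|^2$. The model with $\sqrt2b$ in place of $b$ is also in $\cP$. For the centered rows, this replacement is the same as reweighting the original model by the density $\ell(X)=2^{-\nu/2}e^{X/4}$. By (b) and (\ref{close}), $X$ and $\hat X$ have the same limit law in both models, namely $\chi^2_\nu$ and $2\chi^2_\nu$. Hence, for every $x>0$,
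\[
E\big[\{\ell(X)-\ell(x)\}(1\{X>x\}-1\{\hat X>x\})\big]\to0.
\]
The integrand equals $|\ell(X)-\ell(x)|$ when the two indicators differ, and it is zero otherwise. As $\ell$ is strictly increasing and $X$ has a fixed continuous law, the indicators differ with probability tending to zero. This holds for all $x$, so $\hat X/X=1+o_p(1)$, as required.
\end{proof}

\begin{proof}[Proof of Corollary 2.1]
(i) Split the observations into components along $b$ and orthogonal to $b$. Then $\nu S_D$ is a nonnegative definite matrix of rank at most one plus $\kappa P_n+O_p(d^{1/2})$. By interlacing, its second to $\nu$-th eigenvalues are $\kappa+O_p(d^{1/2})$. Their average is $\tilde\kappa$, so $\tilde\kappa/\kappa=1+o_p(1)$. The interval covers exactly when $c_1\le(\nu\hat\lambda/\lambda_1)(\kappa/\tilde\kappa)\le c_2$, and Theorem 2.1 applies.

(ii) We may assume one of (I)--(III). Fix an integer $J$ and $\delta>0$, and choose $L_0$ with $P(1/L_0\le\|z_o\|\le L_0)\ge1-\delta$. Apply Lemma A.3 to the whole sphere with $L=L_0^2(3B)^J$. Consider the block priors with amplitudes $t_j=aL_0^{-1}(3B)^{-j}$, $j=1,\dots,J$. For large $d$, each is supported on $\cP$ and gives a law of the centered rows within $2\delta$ of $Q_0$. Under the $j$-th prior, the contribution ratio lies in $[kt_j^2/d,\,4kt_j^2/d]$ up to factors $1+o(1)$. These $J$ ranges are separated by factors larger than $B$, so the interval meets at most one of them. Under $Q_0$, some range is therefore met with probability at most $1/J$. The coverage under the corresponding prior is at most $1/J+2\delta$, and $J$ and $\delta$ are arbitrary.
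\end{proof}

\begin{proof}[Proofs of Theorems 3.1(i) and 3.2(i)]
Let $v$ be any unit vector, possibly random, with $\Delta(v,u)\le2/a$. Then $K_{1/2}(u)\subset K_3(v)\subset K_5(u)$. Considering the retained and the discarded rows in $S$, and then the rows outside $S$, we obtain
\[
\|\check\theta(v)-(v^Tu)\theta\|^2\le2Y_0+2\sum_{i\in S}\|e_i\|^2+\sum_{i\notin S}\|e_i\|^21\{e_i\in K_5(u)\}.
\]
The right side does not involve $v$. By (\ref{a3}) and (\ref{miss}), its expectation on $\cZ$ is at most $C(sa^2+da^{2-q})\le Cr_2$ in $\cP$. In $\cP_*$, with the corresponding $a$, it is at most $Cr_*$. On $\cZ$ we have $\|(v^Tu)\theta\|^2\ge c\lambda_0$. Use Markov's inequality, (\ref{close}), and $\Delta(x,x')\le\|x-x'\|/\|x'\|$. The claimed bounds follow once we know that $v=\check u$ or $v=\hat u_1$ satisfies $\Delta(v,u)\le2/a$ with high probability.

The bounds are trivial unless $\lambda_0$ exceeds a large multiple of $sa^2$, so assume that it does. For Theorem 3.1, the property of $\check u$ is then given by Proposition 2.1. For Theorem 3.2, either proviso makes $\lambda_0$ a large multiple of both $ad^{1/2}$ and $a^2$, and (\ref{dense}) applies.
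\end{proof}

\begin{proof}[Proof of Theorem 3.1(ii) and (iii)]
Suppose that one of $N$ independent rows, at a uniform position, has density $g$, and that the others have density $f$. Any guess of the position, even with independent side information, is correct with probability at most
\begin{equation}
\frac1NE_f\max_{i\le N}\frac{g(y_i)}{f(y_i)}\le\Big(\frac1N\int\frac{g^2}{f}\Big)^{1/2}. \label{guess}
\end{equation}

For (ii), fix a large integer $N_0$. Let $k=\min\{s-1,\lfloor(d-1)/N_0\rfloor\}$, $N=\lfloor(d-1)/k\rfloor\ge N_0$ and $a=c_0N^{1/q}$. Then $ka^2\asymp r_2$. Use the block prior with amplitude $a$ on the first $d-1$ variables. Give the last variable the loading $\lambda_0^{1/2}$ and $N(0,1)$ noise. Condition on a value of $z$ with $1/2\le\|z_o\|\le1$; such values have a fixed positive probability. The blocks are now independent, and Lemma A.2 gives $\int g_u^2/f\le Ca^q$. Choose $c_0$ so that (\ref{guess}) is at most $1/4$, and then $N_0$ so that $a^2\ge2n$.

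Given $\hat h$, guess in each block a position that maximizes $|\hat h_i|$. By Markov's inequality, at least $k/2$ guesses are wrong with conditional probability at least $1/2$. Suppose that the true position in a block is $i$ and the guess is $i'\ne i$. Since $|\hat h_{i'}|\ge|\hat h_i|$, for every real $x$,
\[
(h_{1i}-x\hat h_i)^2+(x\hat h_{i'})^2\ge h_{1i}^2/2\ge a^2/(2\|b\|^2).
\]
Also $\Delta^2(\hat h,h_1)=\min_x\|h_1-x\hat h\|^2$ and $\|b\|^2\le\lambda_0+4ka^2$. So $k/2$ wrong guesses force
\[
\Delta^2(\hat h,h_1)\ge\frac{ka^2}{4(\lambda_0+4ka^2)}\ge c\min(1,r_2/\lambda_0).
\]

For (iii), take $k=1$, $N=d$ and $a=c_0d^{1/(p\nu)}$. Use the amplitude $Ba$ with $B=C_0^{1/2}/c_0$, so that $\|b\|^2\ge\lambda_0$. Condition on a value of $\|z_o\|$ with $1/2\le B\|z_o\|\le1$, but not on $u$. The selected row has density $g=E_ug_u$. As in case (I) of Lemma A.3, $\int g^2/f=E\{H(u,u')\}\le Cc_0^{p\nu}d$. For small $c_0$, (\ref{guess}) is at most $1/2$. A wrong guess forces $\Delta^2(\hat h,h_1)\ge1/2$.

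The last assertion of the theorem follows from (i) with $\delta\to0$ slowly, and from (ii) and (iii). Note that $r_2\le r_0$ when $s=1$.
\end{proof}

\begin{proof}[Proof of Theorem 3.2(ii)]
Use the prior from the proof of Theorem 3.1(ii), with $a=c_0N^{1/q_*}\ge1$ and new noise for the unselected variables. Put $w=a^{-p/(p+1)}$, so that $w(aw)^p=1$. Each unselected variable receives independent parameters $\omega$ and $m$, uniform on $[1,2]$ and $[-2,2]$. These are part of the model and are shared by its $n$ observations. For a factor value $x$, let
\[
\pi(x,m)=1\{|x|\le1\}\times\begin{cases}\gamma&(|x-m|\le w),\\ \gamma a^{-p}&(|x-m|>w).\end{cases}
\]
Given $z_j=x$, draw $\xi\sim N(0,1)$ and an independent $\zeta\in\{-1,0,1\}$ with $P(\zeta=1)=P(\zeta=-1)=\pi(x,m)/2$. These draws are independent over variables and observations. Set
\[
\varepsilon_{ij}=\begin{cases}\xi+\zeta a\omega(x-m)&(\zeta\ne0),\\ \sigma(x)\xi&(\zeta=0),\end{cases}
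\qquad
\sigma^2(x)=1-\frac{E_{\omega,m}\{\pi(x,m)a^2\omega^2(x-m)^2\}}{1-E_m\pi(x,m)}.
\]
The numerator is at most $\gamma(2a^2w^3+36a^{2-p})\le38\gamma$. So $1/2\le\sigma^2(x)\le1$ for small $\gamma$.

We check (B-ii). We have $E(\varepsilon_{ij}\mid z_j)=0$, and for every $(\omega,m)$,
\[
(E|\varepsilon_{ij}|^p)^{1/p}\le(E|\xi|^p)^{1/p}+[\gamma\{w(2aw)^p+6^p\}]^{1/p}\le M^{1/p}
\]
if $\gamma$ is small. The matrix $\Var(\varepsilon_j)$ is diagonal, with entries at most $M$ and equal to one on $S$. In particular, $h_1=b/\|b\|$. By the choice of $\sigma(x)$, the average of $E(\varepsilon_{ij}^2\mid z_j=x)$ over $(\omega,m)$ equals one for every $x$. Hence the covariance of $\varepsilon_{ij}^2$ and $\varepsilon_{i'j}^2$ has prior mean zero for $i\ne i'$. The prior mean of $\Var(\|\varepsilon_j\|^2)$ is thus at most $Md$. By Markov's inequality, the model lies in $\cP_*$ with prior probability at least $3/4$. This event is independent of $z$.

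Now condition on $z\in[-1,1]^n$. Given the selected positions, the rows are independent. Let $g$ and $f$ be the densities of a selected and an unselected centered row. For an unselected row, $|m-z_n|\le w$ has probability $w/2$. So $\zeta=1$ in all $n$ observations with probability at least
\[
\frac w2\cdot\frac\gamma2\cdot\Big(\frac{\gamma a^{-p}}2\Big)^\nu=ca^{-q_*}.
\]
This event is independent of $\omega$ and of the normal draws. On it, centering removes $m$, and the row equals $a\omega z_o$ plus a standard normal vector in $V$. That is exactly the law of a selected row. Therefore $f\ge ca^{-q_*}g$ and $\int g^2/f\le Ca^{q_*}$.

Choose $c_0$ so that (\ref{guess}) is at most $1/4$, and then $N_0$ so that $a\ge1$. As before, $\Delta^2(\hat h,h_1)\ge c\min(1,r_*/\lambda_0)$ with conditional probability at least $1/2$. Removing the models outside $\cP_*$ leaves conditional probability at least $1/4$. Since $z\in[-1,1]^n$ has a fixed positive probability, the proof is complete.
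\end{proof}

\begin{thebibliography}{99}

\bibitem[Barber and Cand\`es(2015)]{BC}
Barber, R.F., Cand\`es, E.J., 2015. Controlling the false discovery rate via knockoffs. Ann. Statist. 43, 2055--2085.

\bibitem[Bernstein et al.(2026)]{BG}
Bernstein, A., Goldberg, L.R., Gunther, N., Kercheval, A.N., Lan, T., Lin, Y., Yao, D., 2026. Principal component error in high-dimensional factor models. arXiv:2609.20550.

\bibitem[Birnbaum et al.(2013)]{BJ}
Birnbaum, A., Johnstone, I.M., Nadler, B., Paul, D., 2013. Minimax bounds for sparse PCA with noisy high-dimensional data. Ann. Statist. 41, 1055--1084.

\bibitem[Cai et al.(2015)]{CMW}
Cai, T.T., Ma, Z., Wu, Y., 2015. Optimal estimation and rank detection for sparse spiked covariance matrices. Probab. Theory Related Fields 161, 781--815.

\bibitem[Collier et al.(2017)]{CCT}
Collier, O., Comminges, L., Tsybakov, A.B., 2017. Minimax estimation of linear and quadratic functionals on sparsity classes. Ann. Statist. 45, 923--958.

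\bibitem[Comminges et al.(2021)]{CCNT}
Comminges, L., Collier, O., Ndaoud, M., Tsybakov, A.B., 2021. Adaptive robust estimation in sparse vector model. Ann. Statist. 49, 1347--1377.

\bibitem[Gurdogan and Shkolnik(2026)]{GS}
Gurdogan, H., Shkolnik, A., 2026. Recovery limits for eigenvector alignment in HDLSS spiked covariance models. arXiv:2609.23081.

\bibitem[Hall et al.(2005)]{HMN}
Hall, P., Marron, J.S., Neeman, A., 2005. Geometric representation of high dimension, low sample size data. J. R. Statist. Soc. B 67, 427--444.

\bibitem[Ingster and Suslina(2003)]{IS}
Ingster, Yu.I., Suslina, I.A., 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York.

\bibitem[Ishii et al.(2015)]{IYA}
Ishii, A., Yata, K., Aoshima, M., 2015. Asymptotic properties of the first principal component and equality tests of covariance matrices in high-dimension, low-sample-size context. arXiv:1503.07302.

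\bibitem[Johnstone and Lu(2009)]{JL}
Johnstone, I.M., Lu, A.Y., 2009. On consistency and sparsity for principal components analysis in high dimensions. J. Amer. Statist. Assoc. 104, 682--693.

\bibitem[Jung and Marron(2009)]{JM}
Jung, S., Marron, J.S., 2009. PCA consistency in high dimension, low sample size context. Ann. Statist. 37, 4104--4130.

\bibitem[Nakayama(2026)]{Na}
Nakayama, Y., 2026. Sub-Gaussian HDLSS principal component analysis: high-probability theory and numerical evidence for NRM, CDM, and block noise reduction. arXiv:2611.29058.

\bibitem[Shen et al.(2013)]{SSM}
Shen, D., Shen, H., Marron, J.S., 2013. Consistency of sparse PCA in high dimension, low sample size contexts. J. Multivariate Anal. 115, 317--333.

\bibitem[Tusher et al.(2001)]{TTC}
Tusher, V.G., Tibshirani, R., Chu, G., 2001. Significance analysis of microarrays applied to the ionizing radiation response. Proc. Natl. Acad. Sci. USA 98, 5116--5121.

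\bibitem[Yata and Aoshima(2012)]{YA12}
Yata, K., Aoshima, M., 2012. Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. J. Multivariate Anal. 105, 193--215.

\bibitem[Yata and Aoshima(2025)]{YA25}
Yata, K., Aoshima, M., 2025. Automatic sparse PCA for high-dimensional data. Statist. Sinica 35.

\end{thebibliography}
\end{document}
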